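# The Random-Order MMSE Iteration Reaches Optimal CDMA Codes from Every Irreducible Start, for Arbitrary Powers and Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-cooperative adaptation of the spreading codes of a synchronous CDMA uplink with widely-linear MMSE reception is studied. The MMSE iteration has suboptimal fixed points, and the known guarantee of global optimality adds noise to the codes. It is shown here that randomness in the order of the updates suffices. For instance, users may be drawn independently, or a round robin may lose each update with a small probability. For arbitrary positive powers, any positive definite noise covariance and every initial set, the codes then converge almost surely. The limit is almost surely optimal whenever the initial codes and the noise covariance do not split into orthogonal subsystems, and otherwise it is optimal within each subsystem. In contrast, with more users than dimensions and at least two dimensions, every periodic order fails from some initial set that does not split.

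## I. Introduction, motivation and summary of contributions

The performance of a code-division multiple-access (CDMA) uplink depends on how its spreading codes are allocated. The codes of maximum sum capacity were found in [2] for equal powers, in [3] for arbitrary powers, and in [4] for colored noise. Ulukus and Yates [5] proposed to compute them in a distributed way, by letting each user in turn adopt its normalized minimum mean square error (MMSE) filter as its new code. They proved convergence to orthogonal codes from linearly independent ones, and conjectured optimality in overloaded systems. Anigstein and Anantharam [6] showed, for arbitrary powers and colored noise, that the total squared correlation has no spurious local minima. They deduced that the iteration approaches the optimal set if a suitably decreasing noise is added to the codes. Rose [7] obtained optimality for a greedy variant by adding deliberate interference.

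Buzzi, Poor and Zappone [1] carried this theory over to widely-linear (WL) receivers in white noise. Their Theorem 1 describes the possible fixed points, and their subsequent lemmas give optimality of the noisy iteration. This leaves open which fixed point the unperturbed iteration reaches from a given start.

General results on saddle points do not answer this question. Those of [8] and [9], like the result of [11] on gradient flow of the frame potential, give conclusions for almost every start. Structured starts, such as the binary codes used in the simulations of [1], form a null set. The theorem of [10] treats individual starts, but it needs random step sizes, nondegenerate saddles, and a condition that fails when the Hessian has a decoupled positive block. Here the step is prescribed, saddles may be degenerate, and oversized users or colored noise produce decoupled stable blocks.

This paper determines the limiting spectrum from **every** start when the update order is random (Theorem 1). It also shows that this guarantee is false for periodic orders (Theorem 2). The main difficulty is that an unstable coupling between two groups of users may be fed only by a product of stable couplings, so the linearization at a saddle does not decide whether the trajectory escapes. We follow all such products at once and study them in a rescaled, non-symmetric limit.

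Several tools are borrowed. The passage from stationary measures to logarithmic drift follows Furstenberg and Kifer [12] and the theory of stochastic persistence [13]. The growth of a negative quadratic form is the energy argument of [8], [10]. The use of the Łojasiewicz inequality follows [14].

Section II gives the model. Section III treats random schedules, Section IV treats periodic ones, and Section V concludes.

## II. System model and update schedule

With $K$ users and processing gain $N$, the received vector is $\sum_k\sqrt{P_k}\,h_ke^{j\varphi_k}b_kc_k+n$, where the symbols $b_k$ are $\pm1$ and the codes $c_k\in\mathbb C^N$ have unit norm. Put $d=2N$ and $p_k=2P_kh_k^2$. Let $s_k\in\mathbb R^d$ stack the real and imaginary parts of $e^{j\varphi_k}c_k$, and let $W$ be twice the covariance of the similarly stacked noise. Define

$$E_k=s_ks_k^T,\qquad M=W+\sum_kp_kE_k,\qquad A_k=M-p_kE_k .$$

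The unitary matrix $2^{-1/2}\begin{bmatrix}I&jI\\ I&-jI\end{bmatrix}$ carries $s_k$ and $M$ to the augmented codes and covariance of [1]. The WL update of user $k$ is therefore

$$T_k:\quad s_k\mapsto\frac{M^{-1}s_k}{\|M^{-1}s_k\|}=\frac{A_k^{-1}s_k}{\|A_k^{-1}s_k\|}.\tag{1}$$

The model of [1] has $W=2\mathcal N_0I$. From now on $d$, $K$, $p_k>0$ and $W\succ0$ are arbitrary, so the noise may be colored or improper. Since $A_k$ does not involve $s_k$, the map $T_k$ is an analytic diffeomorphism of the space of code sets $S=(s_1,\dots,s_K)$. Its inverse uses $A_k$ in place of $A_k^{-1}$.

A code set is *optimal* if it minimizes $f(S)=\operatorname{tr}M^2$. By Lemma 3 below, it then maximizes $\log\det M$, and hence the sum capacity. Matrix norms are Frobenius norms.

A subspace $U$ *reduces* $S$ if it is invariant under $W$ and all $E_k$. Equivalently, $WU\subset U$ and each code lies in $U$ or in $U^\perp$. Such a subspace is invariant under $A_k$. Thus $S$ and $T_k^{\pm1}S$ have the same reducing subspaces, and no code ever changes side. We call $S$ *irreducible* if only $0$ and $\mathbb R^d$ reduce it.

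In white noise, irreducibility means that the codes span $\mathbb R^d$ and that the *correlation graph*, which joins $i$ and $k$ when $s_i^Ts_k\neq0$, is connected. If $W$ has simple eigenvalues, it suffices that one code be orthogonal to no eigenvector of $W$. In that case all users may even start from the same code.

A *word* $\omega$ is a finite list of users, and $T_\omega$ applies their updates in order. A *random schedule* draws i.i.d. words $\omega_t$ from a finite set $\Omega$, each with positive probability, and sets $S_t=T_{\omega_t}S_{t-1}$. It is *generating* if $\Omega$ generates the free group on the users. Examples are:

- one user per round, drawn with arbitrary positive probabilities;
- a round robin in which each update is independently lost with probability $\varepsilon\in(0,1)$.

In both examples, $\Omega$ contains all one-letter words.

## III. The limit of the iteration under a random schedule

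**Theorem 1.** *Let $W\succ0$ and $p_k>0$, and let the random schedule be generating. For every initial set $S_0$, the sequence $S_t$ converges almost surely.*

*(a) If $S_0$ is irreducible, the limit is almost surely optimal.*

*(b) In general, write $\mathbb R^d$ as an orthogonal sum of minimal nonzero reducing subspaces of $S_0$. Each code stays in its subspace. Almost surely, the limiting codes in each subspace $U$ are optimal for the users of $U$ and the noise $W|_U$.*

The limiting spectrum of $M$ is thus deterministic. No sequence of updates from $S_0$ can do better, since none can leave the subspaces in (b).

### A. Convergence of the codes

**Lemma 1.** *Almost surely, $S_t$ converges to a common fixed point of all the $T_k$.*

*Proof.* Let $s'$ be the update of $s_k$. Write $A_ks'=\kappa s_k$ with $\kappa>0$, and put $\delta=s_k-s'$. Then

$$f(S)-f(T_kS)=2p_k(s_k^TA_ks_k-s'^TA_ks')=2p_k(\delta^TA_k\delta+\kappa\|\delta\|^2).$$

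The spherical gradient is $\nabla_kf=4p_kg$, where $g=(I-E_k)A_ks_k=(I-E_k)A_k\delta$. Also, $s'$ is the normalization of $s_k-A_k^{-1}g$. Hence $\|\delta\|$ and $\|\nabla_kf\|$ are comparable, uniformly in $S$. The gradient is Lipschitz and every user occurs in some word of $\Omega$, so

$$\max_{\omega\in\Omega}\,[f(S)-f(T_\omega S)]\ge c\|\nabla f(S)\|^2,\qquad \max_{\omega\in\Omega}\|T_\omega S-S\|\le C\|\nabla f(S)\|.\tag{2}$$

It follows that $\mathbb E\sum_t\|\nabla f(S_t)\|^2<\infty$. Almost surely, $f(S_t)$ therefore decreases to one of the finitely many critical values of the polynomial $f$.

Fix such a value $f_0$. The Łojasiewicz inequality and compactness give $\theta\in(0,1)$ and $\eta>0$ such that $\|\nabla f\|\ge c(f-f_0)^\theta$ on the band $f_0\le f\le f_0+\eta$. Put $\psi=1+(f-f_0)^{1-\theta}$ where $f\ge f_0$, and $\psi=0$ elsewhere. Updates do not increase $\psi$.

In the band, the maximizing word in (2) lowers $\psi$ by at least $c\|\nabla f\|$. Indeed, either it takes $f$ below $f_0$, or concavity and the Łojasiewicz inequality apply. So the sum of $\|\nabla f(S_t)\|$ over the times spent in the band has finite mean. By (2), the trajectory almost surely has finite length. Its limit is critical, hence fixed. ∎

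### B. Structure of the fixed points

At a fixed point, $Ms_k=\lambda_ks_k$ for every $k$. Thus $A_ks_k=\nu_ks_k$, with $\nu_k=\lambda_k-p_k>0$.

Let $C_a$ be a connected component of the correlation graph and $U_a$ the span of its codes. Then $M$ is a scalar $\lambda_a$ on $U_a$, and $U_a$ is $W$-invariant. We call $a$ an *occupied block* of *level* $\lambda_a$. The eigenspaces of $W$ on the orthogonal complement of all codes are the *empty blocks*. For these, $C_b=\emptyset$ and $M=W=\lambda_bI$ on $U_b$.

Write $\mu=\lambda_{\min}(M)$. For an occupied block $a$ and any block $b$, put

$$\overline w_a=\lambda_a-\lambda_{\min}\big((\sqrt{p_ip_k}\,s_i^Ts_k)_{i,k\in C_a}\big),\qquad \underline w_b=\lambda_{\min}(W|_{U_b}).$$

Then $\nu_k\le\overline w_a\le\lambda_a$ for $k\in C_a$, and $\underline w_b\le\lambda_b$. The pair $(a,b)$ is *bad* if $\lambda_a>\lambda_b$ and $\overline w_a>\underline w_b$.

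For $a$ occupied and $b\neq a$, let $Z_{ab}$ be the space of tangent vectors $\xi=(x_i)$ with $x_k\in U_b$ for $k\in C_a$, with $x_l\in U_a$ for $l\in C_b$, and with all other entries zero. Set $\Delta=\lambda_a-\lambda_b$ and

$$B=\sum_{k\in C_a}p_kx_ks_k^T+\sum_{l\in C_b}p_ls_lx_l^T,\qquad g_k=Bs_k-\Delta x_k,\qquad g_l=B^Ts_l+\Delta x_l .$$

The first variation of $M$ is $B+B^T$. The second-order term of $f$ is $2Q(\xi)$, where

$$Q(\xi)=\|B\|^2-\Delta\sum_{k\in C_a}p_k\|x_k\|^2+\Delta\sum_{l\in C_b}p_l\|x_l\|^2 .$$

We have $\partial Q/\partial x_i=2p_ig_i$. Call $\xi$ *stationary* if all $g_i$ vanish, that is, if it lies in the radical of $Q$.

Differentiating (1) shows that the differential $L_i$ of $T_i$ preserves $Z_{ab}$. It replaces $x_k$ by $x_k-g_k/\lambda_b$ if $i=k\in C_a$, and $x_l$ by $x_l-g_l/\lambda_a$ if $i=l\in C_b$. For other users it is the identity. Consequently

$$Q(\xi)-Q(L_k\xi)=\frac{p_k(\lambda_b+\nu_k)}{\lambda_b^2}\|g_k\|^2,\qquad Q(\xi)-Q(L_l\xi)=\frac{p_l(\lambda_a+\nu_l)}{\lambda_a^2}\|g_l\|^2.\tag{3}$$

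Call a vector *elementary* if exactly one of its entries is nonzero. A subspace that is invariant under all $L_i$ and contains a nonstationary $\xi$ contains an elementary vector $\xi-L_i\xi$.

**Lemma 2.** *Let $(a,b)$ be bad, and let $\Xi\subset Z_{ab}$ be an invariant subspace containing an elementary vector. Then $Q$ takes a negative value on $\Xi$, and $\Xi=Z_{ab}$ if $b$ is occupied. Moreover, if $Q(\xi)<0$, then $-Q(L_{\omega_t}\cdots L_{\omega_1}\xi)$ grows exponentially almost surely.*

*Proof.* Let $\Xi_i$ be the space of all $x$ such that the vector with sole entry $x$, in position $i$, lies in $\Xi$. If $i=k\in C_a$, this vector has $g_{k'}=p_k(s_k^Ts_{k'})x$ for the other $k'\in C_a$, and $g_l=p_k(s_l^Tx)s_k$ for $l\in C_b$. By connectedness, $\Xi_k$ is the same for all $k\in C_a$.

If $b$ is occupied and $\Xi_k\ne0$, the formula for $g_l$ gives $\Xi_l=U_a$ for some $l$. The same statements hold with $a$ and $b$ exchanged, so $\Xi=Z_{ab}$. If $b$ is empty, every vector of $U_b$ is an eigenvector of $W$. In both cases $\Xi_k$ contains a unit vector $e$ with $We=\underline w_be$.

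Choose $t_k$ with $\sum_{k\in C_a}p_kt_k^2=1$ such that $y=\sum p_kt_ks_k$ has $\|y\|^2=\lambda_a-\overline w_a$. Take $x_k=t_ke$ and $x_l=-(e^Ts_l)y/(\lambda_a-\underline w_b)$. Using $\sum_lp_lE_le=(\lambda_b-\underline w_b)e$, we find

$$Q=\Delta\left(\frac{\lambda_a-\overline w_a}{\lambda_a-\underline w_b}-1\right)<0 .$$

By (3), the quadratic form $\sum_{\omega\in\Omega}[Q(\xi)-Q(L_\omega\xi)]$ is nonnegative and vanishes only on the radical of $Q$. It is therefore at least $c|Q(\xi)|$. So once $-Q$ is positive, it never decreases, and each round multiplies it by at least a fixed factor above 1 with conditional probability bounded below. The strong law for martingale differences completes the proof. ∎

The next lemma is a second-order form of the landscape results of [6] and [1].

**Lemma 3.** *A fixed point $S^*$ is optimal if and only if it has no bad pair. In that case the spectrum of $M(S^*)$ is majorized by that of $M(S)$ for every $S$.*

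*Proof.* A bad pair gives a negative second variation by Lemma 2. Suppose there is none, and write $M^*=M(S^*)$. The trace of $M$ is constant, so it suffices to prove $\operatorname{tr}(M(S)-t)_+\ge\operatorname{tr}(M^*-t)_+$ for all $t$. This is immediate for $t\le\mu$.

Let $t>\mu$, and let $H$ be the set of users of level above $t$, with $n=|H|$. Each of their blocks has $\overline w_a\le\underline w_b$ for all blocks $b$ of level at most $t$. In particular $\overline w_a\le\mu<\lambda_a$. Thus the codes of $a$ are independent, and $\overline w_a=\lambda_{\max}(W|_{U_a})$. These blocks therefore carry the $n$ smallest eigenvalues $w_1,\dots,w_n\le t$ of $W$, and

$$\operatorname{tr}(M^*-t)_+=\operatorname{tr}(W-t)_++\sum_{i\le n}(w_i-t)+\sum_{k\in H}p_k .$$

For any $S$, enlarge the spectral subspace $\{W>t\}$ by $n$ dimensions so that it contains the codes of $H$. The trace of $M(S)-t$ on the enlarged subspace is at least the right-hand side, and at most $\operatorname{tr}(M(S)-t)_+$. ∎

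### C. Suboptimal fixed points repel irreducible sets

Fix a suboptimal fixed point $S^*$. The numbers $\lambda_i,\nu_i,\mu$ now refer to it. Choose a set $X$ of users and a block $b$ as follows.

- If some occupied block has $\overline w_a>\mu$, let $X$ consist of the users of all such blocks. Let $b$ be a block of level $\mu$, occupied if possible.
- Otherwise take any bad pair $(a,b)$ and let $X=C_a$. Here $b$ is occupied, since an empty block has $\underline w_b\ge\mu$.

In both cases,

$$(a,b)\text{ is bad for each block }a\text{ of }X,\qquad \nu_i=\lambda_{\min}(A_i(S^*))\le\mu\ \text{ for }i\notin X.\tag{4}$$

If $b$ is occupied, fix $l\in C_b$ and set $\Pi(S)=E_l$. If $b$ is empty, no user has level $\mu$. We then let $\Pi(S)$, for $S$ near $S^*$, be the spectral projection of $M(S)$ for the eigenvalues near $\mu$. By the resolvent integral and the Cayley–Hamilton theorem, this is a polynomial in $M$ with analytic coefficients.

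Consider all vectors $Gs_k$, where $k\in X$ and $G$ is a product of the matrices $W,E_1,\dots,E_K$. Their entries are polynomials in $S$. By Hilbert's basis theorem, all of them are combinations, with polynomial coefficients, of finitely many. Take these, together with the $s_k$ for $k\in X$, as the columns of a matrix $\Psi(S)$. Define

$$\phi(S)=\Pi(S)\Psi(S),\qquad\rho(S)=\|\phi(S)\| .$$

Then $\phi(S^*)=0$. The range of $\Psi(S)$ reduces $S$. For irreducible $S$, therefore, $\Psi$ has rank $d$ and $\rho>0$.

**Proposition 1.** *There are $m\ge1$, $c>0$ and a neighborhood of $S^*$ such that $\mathbb E\log\rho(S_m)\ge\log\rho(S_0)+c$ for every irreducible $S_0$ in that neighborhood.*

We first describe how $\phi$ evolves. Let primes denote values at $T_iS$. Since $A_i^{-1}$ is a polynomial in $A_i$ with continuous coefficients, $\Pi'\Psi'=\Psi H_i(S)$ for a continuous matrix $H_i$. For any two nearby projections,

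$$\Pi'=(I+\Pi-\Pi')^{-1}\Pi\,\Pi'.\tag{5}$$

With $\mathcal L_i\zeta=\zeta H_i(S^*)$, we obtain

$$\phi(T_iS)=\mathcal L_i\phi(S)+o(\rho(S))\qquad(S\to S^*).\tag{6}$$

A similar relation holds for $T_i^{-1}$.

Let $\mathcal C$ be the compact set of all limits of $\phi(S_n)/\rho(S_n)$ along irreducible sequences $S_n\to S^*$. If it is empty, the proposition is vacuous. By (6), each $\mathcal L_i$ is invertible on $\operatorname{span}\mathcal C$ and preserves $\mathcal C$ after normalization. Write $\mathcal L^{(t)}=\mathcal L_{\omega_t}\cdots\mathcal L_{\omega_1}$ and

$$V=\Big\{\zeta\in\operatorname{span}\mathcal C:\ \limsup_t t^{-1}\log\|\mathcal L^{(t)}\zeta\|\le0\ \text{almost surely}\Big\}.$$

This is a linear subspace. Conditioning on the first word gives $\mathcal L_\omega V\subset V$ for $\omega\in\Omega$, with equality by invertibility. Since the schedule is generating, $V$ is invariant under every $\mathcal L_i^{\pm1}$.

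**Lemma 4.** $\mathcal C\cap V=\emptyset$.

This lemma is the core of the argument and is proved in the next subsection.

*Proof of Proposition 1.* The normalized maps $\mathcal L_\omega$ define a Feller chain on $\mathcal C$. Put $\chi(\zeta)=\mathbb E\log\|\mathcal L_\omega\zeta\|$. Suppose that for every $m$ some $\zeta_m\in\mathcal C$ has $\mathbb E\log\|\mathcal L^{(m)}\zeta_m\|\le0$.

The average of the first $m$ laws of the chain started at $\zeta_m$ then gives $\chi$ a nonpositive integral. A weak limit of these averages is a stationary measure with the same property, and so is one of its ergodic components. Birkhoff's theorem now yields a point of $\mathcal C\cap V$, contrary to Lemma 4.

Hence $\min_{\mathcal C}\mathbb E\log\|\mathcal L^{(m)}\zeta\|>0$ for some $m$. There are finitely many sequences of $m$ words, so (6) and the definition of $\mathcal C$ give the claim. ∎

### D. Proof of Lemma 4

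Let $J$ be the differential of $\phi$ at $S^*$. By (6), $JL_i=\mathcal L_iJ$. For each block $a$ of $X$, the space

$$\Xi^a=\{\xi\in Z_{ab}:J\xi\in V\}$$

is thus invariant under all $L_i$.

*Step 1: $\Xi^a$ contains no elementary vector, and hence no nonstationary vector.*

First, the kernel of $J$ on $Z_{ab}$ consists of stationary vectors. If $b$ is empty, this holds because the derivative of the column $\Pi s_k$ is $-g_k/\Delta$. If $b$ is occupied, the kernel is invariant. It is also proper, because the column $s_l(s_l^Ts_k)$ has a nonzero derivative. So Lemma 2 applies.

It follows that $|Q(\xi)|\le C\|J\xi\|^2$ on $Z_{ab}$. If $\Xi^a$ contained an elementary vector, Lemma 2 would give $\xi\in\Xi^a$ for which $\mathcal L^{(t)}J\xi$ grows exponentially. This contradicts $J\xi\in V$.

*Step 2: a rescaled limit.*

Suppose that irreducible sets $S_n\to S^*$ satisfy $\phi(S_n)/\rho_n\to\zeta\in V$, where $\rho_n=\rho(S_n)$. Put $D_n=(\Psi\Psi^T)^{1/2}$, evaluated at $S_n$. The matrix $O_n=D_n^{-1}\Psi$ has orthonormal rows. For $G\in\{W,E_1,\dots,E_K\}$ we have $G\Psi=\Psi H_G(S)$ with $H_G$ polynomial. Hence $D_n^{-1}GD_n=O_nH_GO_n^T$ is bounded.

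Pass to a subsequence along which

$$D_n^{-1}WD_n\to\tilde W,\quad D_n^{-1}E_iD_n\to u_iv_i^T,\quad O_n\to\tilde\Psi,\quad \Pi D_n/\rho_n\to Y,\quad D_n\to D_* .$$

Here $v_i^Tu_i=1$ and $\zeta=Y\tilde\Psi$. For $k\in X$ we take $u_k=\lim D_n^{-1}s_k$ and $v_k=D_*s_k^*$. The matrices $\tilde M,\tilde A_i,\tilde\Pi$ are the corresponding limits of conjugates.

Apply any fixed composition of the maps $T_i^{\pm1}$ to the $S_n$, keeping the same $D_n$ and $\rho_n$. The limits still exist, and we call them *states*. The map $T_i^m$, $m\in\mathbb Z$, acts on states by

$$u_i\mapsto r_m(\tilde A_i)u_i,\qquad v_i^T\mapsto v_i^Tr_m(\tilde A_i),\qquad r_m(x)=(\nu_i/x)^m .$$

By (5), any two states satisfy $Y'=Y\tilde\Pi'$. By (6), $Y\tilde\Psi$ is a nonzero element of $V$ in every state.

Conjugation preserves traces. In every state, therefore, $\tilde M$ and $\tilde A_i$ have the same characteristic polynomials as at $S^*$, and $v_i^Tq(\tilde A_i)u_i=q(\nu_i)$ for every polynomial $q$. Put $R=(\tilde A_i-z)^{-1}$. After $T_i^m$, the Sherman–Morrison formula gives the resolvent

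$$(\tilde M_m-z)^{-1}=R-p_i\,\frac{\nu_i-z}{\lambda_i-z}\,R\,r_m(\tilde A_i)u_i\,v_i^Tr_m(\tilde A_i)R.\tag{7}$$

We use the following principle.

**(P)** *If each of two polynomials in the state is nonzero in some state, then both are nonzero in a common state.*

To see this, write both states as $T_{i_1}^{m_1}\cdots T_{i_r}^{m_r}$ applied to the initial one, with the same list of users. As a function of any one exponent $m$, a polynomial in the state is an *exponential polynomial*: a finite combination of terms $m^j\theta^m$ with $\theta>0$. Such a function either vanishes identically or has finitely many integer zeros. The exponents can thus be fixed one at a time so that neither function becomes identically zero.

Define

$$F_{ij}(z)=v_i^T(\tilde M-z)^{-1}u_j=\frac{\nu_i-z}{\lambda_i-z}\,v_i^TRu_j .$$

Write $j\to i$ if this function is nonzero in some state. Substitute $\tilde W=\tilde M-\sum p_iu_iv_i^T$ into a nonzero column of $Y\tilde\Psi$ and expand. Some term is nonzero, which gives a chain

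$$k_0\to k_1\to\dots\to k_n,\qquad k_0\in X,\qquad Y\tilde M^ru_{k_n}\ne0\ \text{ for some }r\ge0.\tag{8}$$

We show that (8) contradicts Step 1.

*Step 3: the case of an occupied block $b$.*

Here $Y=(Yu_l)v_l^T\neq0$, so (8) gives a chain from $X$ to $l$. Two claims rule this out.

**Claim A.** *No $k\in X$ satisfies $k\to l$.*

Let $a$ be the block of $k$, and consider the sequence defining any state. Put $A=M-p_kE_k-p_lE_l$, $h_0=s_l^Ts_k$ and $h_1=s_l^TAs_k$. Both $h_0/\rho_n$ and $h_1/\rho_n$ converge.

The map $T_k^{-1}$ replaces $s_k$ by the normalization of $As_k+p_lh_0s_l$. It changes $h_0$ to $(h_1+p_lh_0)/\nu_k+o(\rho_n)$, and $T_l^{-1}$ acts symmetrically. Hence, up to $o(\rho_n)$, the difference $T_k^{-1}T_l^{-1}S-T_l^{-1}T_k^{-1}S$ has only the entries

$$x_k=\frac{p_l}{\nu_k\nu_l}\,[h_1+(p_k-\nu_l)h_0]\,s_l^*,\qquad x_l=-\frac{p_k}{\nu_k\nu_l}\,[h_1+(p_l-\nu_k)h_0]\,s_k^* .$$

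Divide by $\rho_n$, and call the limit $\xi$, with entries $\beta_1s_l^*$ and $\beta_2s_k^*$. Since $\phi$ is continuously differentiable, $J\xi$ is the difference of two limits of $\phi/\rho_n$. Both lie in $V$, so $\xi\in\Xi^a$. By Step 1, $\xi$ is stationary.

For this vector $B=\beta s_l^*s_k^{*T}$, with $\beta=p_k\beta_1+p_l\beta_2$. The equations $g_k=g_l=0$ read $\beta=\Delta\beta_1=-\Delta\beta_2$. Suppose $\beta\neq0$. Then $\Delta=p_k-p_l$, so $\nu_k=\nu_l$. The remaining equations $g_i=0$ force $C_a=\{k\}$ and $C_b=\{l\}$. This gives $\overline w_a=\nu_k=\nu_l=\underline w_b$, contrary to (4).

Thus $\xi=0$. The two brackets above differ by $\Delta h_0$, so $h_0=o(\rho_n)$. This means that $v_l^Tu_k=0$ in every state. Applying $T_k^{-m}$ gives $v_l^T\tilde A_k^mu_k=0$ for all $m$. The vector $u_k$ generates the same Krylov space under $\tilde A_k$ and $\tilde M$, so $F_{lk}=0$. This proves Claim A.

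**Claim B.** *Let $j,i,k$ be distinct, with $i\notin X$. If $j\to i\to k$ but $j\not\to k$, then $\lambda_j=\lambda_i=\lambda_k$.*

Take any state with $F_{ij}F_{ki}\neq0$; one exists by (P). Put

$$\alpha_m(z)=v_k^TR\,r_m(\tilde A_i)u_i,\qquad\gamma_m(z)=v_i^Tr_m(\tilde A_i)R\,u_j .$$

Since $F_{kj}$ vanishes in all states, (7) shows that $\alpha_m\gamma_m$ does not depend on $m$. It is nonzero for all but finitely many real $z$.

By (4), both factors are exponential polynomials in $m$ with bases in $(0,1]$. Such a function is either constant or tends to infinity in modulus as $m\to-\infty$. Both factors are therefore constant.

The equation $\gamma_{-1}=\gamma_0$ gives $\gamma_0=v_i^Tu_j/(\nu_i-z)$, and so $F_{ij}=v_i^Tu_j/(\lambda_i-z)$. Equivalently,

$$v_i^T\tilde M^ru_j=\lambda_i^r\,v_i^Tu_j\qquad(r\ge0).\tag{9}$$

By (P), (9) holds in every state. For $r=1$ it reads $v_i^T\tilde A_ju_j=(\lambda_i-p_j)v_i^Tu_j$. Using this again after $T_j^{-1}$ gives $v_i^T\tilde A_j^2u_j=(\lambda_i-p_j)^2v_i^Tu_j$. Hence

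$$v_i^T\tilde M^2u_j=v_i^T\tilde A_j^2u_j+p_jv_i^T\tilde A_ju_j+p_j\lambda_jv_i^Tu_j=[\lambda_i^2+p_j(\lambda_j-\lambda_i)]\,v_i^Tu_j .$$

Comparing with (9) in a state where $F_{ij}\neq0$ gives $\lambda_j=\lambda_i$. The transposed argument, applied to $\alpha_m$, gives $\lambda_k=\lambda_i$. This proves Claim B.

Now take a shortest chain from $X$ to $l$. It has at least two links by Claim A, and its interior users lie outside $X$. By Claim B, all its users have the same level. This contradicts (4).

*Step 4: the case of an empty block $b$.*

Since $M\Pi\to\mu\Pi(S^*)$ and $\Pi E_i\to0$, every state satisfies

$$Y\tilde M=\mu Y,\qquad (Yu_i)\,v_i^T\tilde\Pi=0 .\tag{10}$$

Call $i$ *visible* if $Yu_i\neq0$ in some state. The last user of the chain (8) is visible.

**Claim C.** *If $i\notin X$ is visible and $j\to i$, then $j$ is visible.*

We may assume $j\neq i$. By (P), choose a state with $y=Yu_i\neq0$ and $F_{ij}\neq0$. By (10), $F_{ij}$ has no pole at $\mu$. The nonzero functional $q\mapsto v_i^Tq(\tilde A_i)u_j$ therefore has the form $\beta q(\mu)+\ell(q)$. Here $\ell$ combines values and derivatives of $q$ at eigenvalues $x\neq\mu$ of $\tilde A_i$, and $\beta=0$ unless $\nu_i=\mu$.

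From $Y(\tilde A_i-\mu)=-p_iyv_i^T$ we obtain $Yq(\tilde A_i)u_i=(q(\mu)-p_i\,q[\mu,\nu_i])\,y$, where the brackets denote a divided difference. With $q(x)=r_m(x)/(x-z)$, this becomes

$$\frac{\nu_i-z}{\lambda_i-z}\,YR\,r_m(\tilde A_i)u_i=\left(\frac{r_m(\mu)}{\mu-z}-\frac{p_i\,r_m[\mu,\nu_i]}{\lambda_i-z}\right)y .$$

After $T_i^m$, the new value of $Yu_j$ is $Y\tilde\Pi_mu_j$. This is the coefficient of $(\mu-z)^{-1}$ in $Y(\tilde M_m-z)^{-1}u_j$. By (7), and because $\lambda_i\neq\mu$, it equals a vector independent of $m$ minus

$$p_i\left[\ell\left(\frac{(\nu_i^2/(\mu x))^m}{x-\mu}\right)+\frac{\beta m}{\mu}\right]y .$$

By (4), $\nu_i^2<\mu x$ at all the eigenvalues involved in $\ell$. The first term in the bracket thus tends to zero as $m\to\infty$. If the bracket were constant, then $\beta=0$ and the first term would vanish for all $m$, which forces $\ell=0$. So the bracket is not constant, and $j$ is visible. This proves Claim C.

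Following (8) backwards, we find $k\in X$ and a state with $Yu_k\neq0$. We work in this state, and denote its defining sequence again by $S_n$.

Let $\mathcal N=\ker D_*$. The identity $D_*\tilde G=G(S^*)D_*$ shows that $\mathcal N$ is invariant under $\tilde W$ and all $u_iv_i^T$. The row $v_k^T=s_k^{*T}D_*$ vanishes on $\mathcal N$ and is unchanged by $T_k$.

For $y\in\mathcal N$, let $\Phi(y)$ be $Y\tilde\Pi\tilde\Psi$ evaluated with $u_k+y$ in place of $u_k$. In this expression $Y$ is held fixed, and $\tilde\Pi$ is regarded as a fixed polynomial in $\tilde M$. Any term containing $y$ twice has a factor $v_k^T\tilde Gy=0$. Therefore $\Phi$ is affine.

The vectors $y_m=r_m(\tilde A_k)u_k-u_k$ lie in $\mathcal N$, and $\Phi(y_m)\in V$. Since $y_0=0$, the map $\Phi$ sends their span into $V$. As $D_*q(\tilde A_k)u_k=q(\nu_k)s_k^*$, this span is the intersection of $\mathcal N$ with the Krylov space of $u_k$. In particular, it contains $\tilde\Pi u_k$.

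Let $S_n'$ be obtained from $S_n$ by adding $\Pi s_k$ to $s_k$. The function $\phi$ is also defined off the spheres, and $\Pi s_k/\rho_n\to Yu_k$. Using (5),

$$\Phi(\tilde\Pi u_k)-\Phi(0)=\lim_n\frac{\phi(S_n')-\phi(S_n)}{\rho_n}=J\xi ,$$

where $\xi$ has the single nonzero entry $x_k=Yu_k\in U_b$. The left-hand side lies in $V$. So $\Xi^a$, for the block $a$ of $k$, contains an elementary vector. This contradicts Step 1 and proves Lemma 4. ∎

### E. Proof of Theorem 1

Convergence is Lemma 1. Let $S_0$ be irreducible, so that every $S_t$ is irreducible. Cover the suboptimal fixed points by countably many open neighborhoods given by Proposition 1. Take each so small that its function $\rho$ is bounded on the sets reachable from it in $m$ rounds.

Fix one neighborhood and a time $t_0$. Along the times $t_0+nm$, the quantity $\log\rho$ has conditional drift at least $c$ until the first such time at which the trajectory is outside the neighborhood. It is also bounded above. By optional stopping, that time is almost surely finite.

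A trajectory with a suboptimal limit would stay in one of the neighborhoods from some $t_0$ on. This is a countable union of null events, which proves (a).

For (b), the users in a minimal reducing subspace form an irreducible system whose updates do not involve the other users. Deleting the other users from the words leaves a generating schedule. Apply (a) to each subspace that contains a code. ∎

## IV. Periodic schedules can be trapped

**Theorem 2.** *Let $\omega$ contain every user, and let $S^*$ be a fixed point whose codes span $\mathbb R^d$. There are irreducible sets $S_0$, arbitrarily close to $S^*$, with $T_\omega^tS_0\to S^*$. If $K>d\ge2$, then for all positive powers and all $W\succ0$ some such $S^*$ is suboptimal.*

*Proof.* Take two blocks with $\lambda_a\ge\lambda_b$. Both are occupied, and $Q>0$ on any elementary vector of $Z_{ab}$ whose entry belongs to a user of $C_b$. As in Lemma 2, (3) gives $Q(L_\omega^{-1}\xi)-Q(\xi)\ge c|Q(\xi)|$. So $L_\omega^{-1}$ has spectral radius above 1 on $Z_{ab}$.

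Let $E^s$ be the sum of the generalized eigenspaces of $L_\omega$ for the eigenvalues of modulus below 1. It contains a nonzero $\xi_{ab}\in Z_{ab}$, which is necessarily nonstationary.

By the strong stable manifold theorem [15], there is a $C^1$ disk through $S^*$, tangent to $E^s$, whose points converge to $S^*$ under iteration of $T_\omega$. Take a curve in this disk with initial velocity $\sum\xi_{ab}$, using one term for each unordered pair of blocks.

For $k\in C_a$ and $l\in C_b$, the initial derivatives of $s_l^T(M-\lambda_a)s_k$ and $s_l^T(M-\lambda_b)s_k$ are $s_l^Tg_k$ and $s_k^Tg_l$. For some $k$ and $l$, one of these is nonzero. At nearby points of the curve, no reducing subspace can then separate these two users. The correlation graph of each block remains connected, and the codes still span $\mathbb R^d$. These points are therefore irreducible.

For the last assertion, take an orthonormal eigenbasis of $W$. Put the $K-d+1\ge2$ strongest users on a basis vector of largest eigenvalue, and one user on each other basis vector. The crowded block has the strictly largest level, and $\overline w_a=\lambda_a$. It forms a bad pair with every other block, so this fixed point is suboptimal by Lemma 3. ∎

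## V. Conclusions

For arbitrary powers and any positive definite noise covariance, the MMSE iteration under a generating random schedule converges almost surely from every start. Its limit is the best one compatible with the orthogonal splittings present at the start. For the WL game of [1], the perturbation of the codes can thus be omitted whenever the initial codes span the real signal space and have a connected correlation graph, provided that updates are occasionally skipped at random. A strictly periodic order does not have this guarantee in overloaded systems. No rate of convergence is proved here, and sweeps consisting of a random permutation of all users are not covered.
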